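\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\HH{\mathfrak{H}}
\def\NN{\mathcal{N}}
\def\UU{\mathcal{U}}
\def\PP{\mathcal{P}}
\def\GG{\mathcal{G}}
\def\ee{\mathbf{e}}
\def\bb{\mathbf{b}}
\def\eps{\varepsilon}
\def\tod{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}
\title[Darling--Erd\H{o}s Theorems for LRD Data]{Darling--Erd\H{o}s Theorems for
Two-Sample U-Statistic Processes of Long-Range Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A change-point test that treats all possible times of change alike uses the maximum
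of a standardized two-sample U-statistic process. We find the limit distribution of
this maximum for long-range dependent Gaussian subordinated data, allowing
arbitrary Hermite ranks in the long memory range. The main step is an exact extreme
value theory for Hermite processes of every order, which also gives the
Darling--Erd\H{o}s theorem for partial sums with non-Gaussian limits. In contrast to
the functional limit theorem, the answer is not determined by the terms of lowest
order in the Hermite expansion of the kernel.
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the limit distribution of the statistic
\begin{equation}\label{eq:M}
 M_n=\max_{1\le k<n}\frac{|U_{n,k}|}{\sigma_{n,k}},\qquad
 U_{n,k}=\sum_{i=1}^{k}\sum_{j=k+1}^{n}h(\xi_i,\xi_j),
\end{equation}
for long-range dependent data $(\xi_i)$. Here $\sigma_{n,k}$ is the standard
deviation of the two-sample statistic for two independent samples of sizes $k$ and
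$n-k$. We show that a suitable power of $M_n$ is asymptotically Gumbel distributed if
the kernel is non-degenerate, and that a random factor appears if it is degenerate.
On the way we determine the exact asymptotics of the tails and of the maxima of
Hermite processes.

Statistics of this kind are used to test for a change-point; the CUSUM test and the
Wilcoxon test are the best known instances. Without the division by $\sigma_{n,k}$,
such tests are insensitive to changes near either end of the sample. With it, the
maximum is attained where $k$ or $n-k$ is $o(n)$, and critical values can no longer
be read off from a functional limit theorem. One needs an extreme value theorem of
the type found by Darling and Erd\H{o}s (1956).

For independent data this theory is presented in Cs\"org\H{o} and Horv\'ath (1997).
Dehling, Vuk and Wendler (2022) developed it for two-sample U-statistics of
short-range dependent data. Under long-range dependence, the functional limit of
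$U_{n,[n\lambda]}$ was found by Dehling, Rooch and Taqqu (2013) for the Wilcoxon
kernel, and by Dehling, Rooch and Wendler (2014) for general classes of kernels. It
is built from the Hermite processes $Z_m$ of Dobrushin and Major (1979) and Taqqu
(1979), which are Gaussian only for $m=1$. Horv\'ath and Shao (1996) proved a
Darling--Erd\H{o}s theorem for sums of long-range dependent Gaussian variables. For
$m\ge2$ we know of no such theorem, even for partial sums. The first order of growth
is given by the laws of the iterated logarithm of Taqqu (1977) and Mori and Oodaira
(1986). For $m=2$, the exact tail of $Z_2(1)$ follows from Zolotarev (1961), and
suprema of $Z_2$ were studied by Albin (1998). The results of Hashorva, Korshunov and
Piterbarg (2015) and Piterbarg (2016) on extremes of Gaussian chaos concern
functions of finitely many Gaussian variables or processes.

A large value of $Z_m$ arises when the driving white noise is large in a direction
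that solves a variational problem. For $m\ge3$ this is a nonlinear eigenvalue
problem, and the shape of the limit theorem depends on the number of solutions and on
their possible degeneracy. We prove that the solution is unique up to sign and
non-degenerate. This allows us to compare $|Z_m|^{1/m}$ with a single Gaussian
process, precisely enough to identify all constants.

Throughout, $(\xi_i)_{i\in\mathbb Z}$ is a stationary sequence of standard normal
variables which is jointly Gaussian, with covariances
\begin{equation}\label{eq:cov}
 \gamma(k)\sim c_\gamma k^{-D},\qquad 0<D<1,\quad c_\gamma>0.
\end{equation}
We assume that its spectral density on $[-\pi,\pi]$ is $|\lambda|^{D-1}f_*(\lambda)$,
where
\begin{equation}\label{eq:spec}
 0<\inf f_*\le\sup f_*<\infty,\qquad
 f_*(\lambda)=f_*(0)+O(|\lambda|^{\eps_0})\quad\text{for some }\eps_0\in(0,1].
\end{equation}
Fractional Gaussian noise and invertible Gaussian FARIMA processes with long memory
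have these properties. Subordinated data $G(\xi_i)$ are covered by passing to the
kernel $h(G(x),G(y))$.

\section{Definitions and Main Results}

\subsection{Standardized two-sample U-statistic processes}
Let $\NN$ be the standard normal law on $\R$ or $\R^2$, let $\bar\Phi$ be the
standard normal tail function, and let $H_p$ be the monic Hermite polynomial of
degree $p$. The Hermite rank of a function $G=\sum_pa_pH_p/p!\in L^2(\R,\NN)$ is the
least $p\ge0$ with $a_p\ne0$. We write
\[
 S_k(G)=\sum_{i=1}^kG(\xi_i),\qquad \bar S_k(G)=\frac{S_k(G)}{\|S_k(G)\|_2},\qquad
 d_k(p)=\|S_k(H_p)\|_2 .
\]
We consider kernels $h\neq0$ in $L^2(\R^2,\NN)$, with expansion
\[
 h(x,y)=\sum_{p,q\ge0}\frac{a_{pq}}{p!\,q!}H_p(x)H_q(y),
\]
which are centered in the sense that $a_{00}=0$. Following Dehling, Rooch and Wendler
(2014), we call $\min\{p+q:a_{pq}\ne0\}$ the Hermite rank of $h$.

\begin{defn}
The standardization in \eqref{eq:M} is given by
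\[
 \sigma_{n,k}^2=\sum_{p,q\ge0}\Big(\frac{a_{pq}}{p!\,q!}\Big)^2d_k(p)^2\,d_{n-k}(q)^2 .
\]
\end{defn}

This is the variance that $U_{n,k}$ would have if the stretches before and after $k$
were independent of each other. The Corollary below treats the more familiar power
weights. We denote by $\GG$ a Gumbel variable, $P(\GG\le y)=\exp(-e^{-y})$.

\subsection{Extremes of Hermite processes and of partial sums}
Let $W$ be an isonormal Gaussian process (white noise) on $\HH=L^2(\R)$, with
multiple Wiener--It\^o integrals $I_m$. Let $K_s(x)$ be the positive multiple of
$|s-x|^{-(1+D)/2}$ for which $\int K_sK_t\,dx=|s-t|^{-D}$. For an integer
$1\le m<1/D$, the Hermite process of order $m$ is
\[
 Z_m(t)=c_m^{-1/2}I_m\Big(\int_0^tK_s^{\otimes m}\,ds\Big),\qquad
 c_m=\frac{2\,m!}{(1-mD)(2-mD)} .
\]
A Fourier transform turns this into the usual spectral representation. The process
has stationary increments, is self-similar with index $H=1-mD/2$, and satisfies
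$EZ_m(1)^2=1$. All orders are driven by the same $W$, and $Z_0(t)=t$.

Our constants come from the variational problem
\begin{equation}\label{eq:var}
 \kappa=\kappa_m=\max_{z\in\HH,\ \|z\|\le1}\int_0^1|Az(s)|^m\,ds,\qquad
 Az(s)=\int_\R K_s(x)z(x)\,dx .
\end{equation}
Let $m\ge2$. Proposition~\ref{prop:var} shows that there is exactly one maximizer
$\ee\ge0$. Put $v=A\ee$. The nonnegative Hilbert--Schmidt operator on $L^2[0,1]$ with
kernel
\begin{equation}\label{eq:op}
 \kappa^{-1}\,v(s)^{m/2-1}\,|s-t|^{-D}\,v(t)^{m/2-1}
\end{equation}
fixes $v^{m/2}$. Let $\mu_1\ge\mu_2\ge\dots\ge0$ be its eigenvalues on the orthogonal
complement of this function. The same proposition gives $(m-1)\mu_1<1$, so that
\[
 \Theta_m=e^{-(m-1)/2}\prod_{j\ge1}\frac{e^{-(m-1)\mu_j/2}}{\sqrt{1-(m-1)\mu_j}}
\]
is positive and finite. For $m=1$ we have $\kappa_1=\sqrt{c_1}$, and we set
$\Theta_1=1$.

\begin{defn}
Let $\alpha=2-D$, and let
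\[
 \PP_\alpha(L)=E\max_{0\le s\le L}\exp\big(\sqrt2Z_1(s)-s^\alpha\big),\qquad
 \PP_\alpha=\lim_{L\to\infty}\PP_\alpha(L)/L,
\]
so that $\PP_\alpha$ is Pickands' constant. We define
\begin{gather*}
 \beta_m=\frac{\kappa_m}{\sqrt{c_m}},\qquad
 \nu_m=c_1H^{2-2/m}\kappa_m^{-2/m},\qquad
 \Gamma_m=\frac{\Theta_m\,\nu_m^{1/\alpha}\,\PP_\alpha}{\sqrt\pi},\\
 b_m(T)=\log T+\frac{D}{4-2D}\log\log T+\log\Gamma_m .
\end{gather*}
\end{defn}

\begin{thm}\label{thm:Z}
Let $1\le m<1/D$. Then
\begin{equation}\label{eq:tail}
 P\big(|Z_m(1)|>\beta_mu^m\big)\sim2\,\Theta_m\bar\Phi(u)\qquad(u\to\infty),
\end{equation}
and
\begin{equation}\label{eq:gumbel}
 \frac12\Big(\max_{1\le t\le e^T}\frac{|Z_m(t)|}{\beta_m\,t^H}\Big)^{2/m}-b_m(T)\tod\GG
 \qquad(T\to\infty).
\end{equation}
\end{thm}

\begin{thm}\label{thm:S}
Assume \eqref{eq:cov} and \eqref{eq:spec}, and let $G\in L^2(\R,\NN)$ have Hermite
rank $m$, where $1\le m<1/D$. Then
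\[
 \frac12\Big(\frac1{\beta_m}\max_{1\le k\le n}|\bar S_k(G)|\Big)^{2/m}
 -\log\log n-\frac{D}{4-2D}\log\log\log n-\log\Gamma_m\tod\GG .
\]
\end{thm}

\begin{remark}
(i) For $m=1$ we have $\beta_1=\nu_1=1$, and Theorem~\ref{thm:Z} is the classical
result for fractional Brownian motion. We include this case for later use.

(ii) The process $Z_m$ has the covariance of fractional Brownian motion with index
$H$. Nevertheless, for every $m$, the Pickands constant and the coefficient of
$\log\log T$ are those belonging to the index $1-D/2$.

(iii) The maximum in Theorem~\ref{thm:S} is close to $\beta_m(2\log\log n)^{m/2}$, and
its fluctuations have order $(\log\log n)^{m/2-1}$. They shrink for $m=1$, stay
bounded for $m=2$, and grow for $m\ge3$.
\end{remark}

\subsection{General kernels}
For $p,q<1/D$, the term $H_p(x)H_q(y)$ contributes a quantity of order
$k^{1-pD/2}(n-k)^{1-qD/2}$ to $U_{n,k}$. If $k$ and $n-k$ are comparable, only $p+q$
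matters. If $k$ is a small power of $n$, the terms are ordered first by $q$ and then
by $p$. This leads to the following notion.

\begin{defn}
The \emph{left corner} $(p_1,q_1)$ of $h$ and its \emph{range} $x_1$ are
\begin{gather*}
 q_1=\min\{q:a_{pq}\ne0\text{ for some }p\},\qquad p_1=\min\{p:a_{pq_1}\ne0\},\\
 x_1=\min\Big(\{1\}\cup\Big\{\frac{\min(q,1/D)-q_1}{p_1-p}:\ a_{pq}\ne0,\ p<p_1\Big\}\Big).
\end{gather*}
The \emph{right corner} $(p_2,q_2)$ and its range $x_2$ are the same quantities for
the kernel $h(y,x)$. We put $p_*=\max(p_1,p_2)$ and
$\mathcal J=\{j\in\{1,2\}:p_j=p_*\}$.
\end{defn}

Note that $q_1=0$ if and only if the Hoeffding projection $\int h(\cdot,y)\,d\NN(y)$
does not vanish, and then $p_1$ is its Hermite rank. We always have $p_*\ge1$, because
$p_1=0$ forces $q_2=0$ and hence $p_2\ge1$. If $q_j<1/D$, then $x_j>0$.

\begin{thm}\label{thm:U}
Assume \eqref{eq:cov} and \eqref{eq:spec}. Let $h\ne0$ be a centered kernel in
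$L^2(\R^2,\NN)$ with $p_1,q_1,p_2,q_2<1/D$. Then
\begin{equation}\label{eq:U1}
 \frac{M_n}{(2\log\log n)^{p_*/2}}\tod\beta_{p_*}\max_{j\in\mathcal J}|Z_{q_j}(1)| .
\end{equation}
If $q_j=0$ for all $j\in\mathcal J$, and in particular if neither Hoeffding
projection vanishes, this limit is the constant $\beta_{p_*}$, and
\begin{equation}\label{eq:U2}
 \frac12\Big(\frac{M_n}{\beta_{p_*}}\Big)^{2/p_*}-b_{p_*}(\log n)
 -\log\sum_{j\in\mathcal J}x_j\tod\GG .
\end{equation}
\end{thm}

For the kernels commonly used in change-point tests, the result takes a simpler form.

\begin{cor}
Let $h$ have Hermite rank $m<1/D$, and suppose that $|a_{m0}|=|a_{0m}|\ne0$. Then
\begin{equation}\label{eq:cor}
 \tfrac12(M_n/\beta_m)^{2/m}-b_m(\log n)-\log2\tod\GG .
\end{equation}
This remains true if $\sigma_{n,k}$ is replaced by
$\frac{|a_{m0}|}{m!}\,n\,d_n(m)\big(\frac kn(1-\frac kn)\big)^H$.
\end{cor}

\begin{remark}
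(i) We need neither summability of the Hermite coefficients nor bounded variation of
the kernel.

(ii) We do not treat corners with an index of at least $1/D$, for which the relevant
partial sums have Brownian limits, nor general slowly varying factors in
\eqref{eq:cov}.
\end{remark}

\section{Uniqueness and stability for the variational problem}

In this section $2\le m<1/D$. For $z\in\HH$ put
$\Pi(z)=\kappa^{-1}\int_0^1(Az)^m\,ds$. The adjoint of $A$ is
$A^*f=\int_0^1f(s)K_s\,ds$.

\begin{prop}\label{prop:var}
{\rm(a)} Problem \eqref{eq:var} has exactly two maximizers $\pm\ee$, with $\ee\ge0$.
The function $v=A\ee$ is continuous and strictly positive on $[0,1]$, and
$\kappa\ee=A^*v^{m-1}$.

{\rm(b)} $v(0)^m=v(1)^m=H\kappa$.

{\rm(c)} $(m-1)\mu_1<1$.

{\rm(d)} There is a $\theta\in(0,1)$ such that
$|\Pi(x\ee+z)|^{2/m}\le x^2+\theta\|z\|^2$ for all $x\in\R$ and $z\perp\ee$.
\end{prop}

Step~3 of the proof adapts an argument which Calvez and Carrillo (2012) and Calvez,
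Carrillo and Hoffmann (2021) used for steady states of Keller--Segel models. The
passage from (a) and (c) to (d) follows Bianchi and Egnell (1991).

\begin{proof}
\emph{Step 1: Existence and regularity.}
By the Hardy--Littlewood--Sobolev inequality, $A$ is bounded from $\HH$ to
$L^{2/D}[0,1]$. It is compact into $L^2[0,1]$, since $AA^*$ has the square integrable
kernel $|s-t|^{-D}$. By interpolation it is compact into $L^m[0,1]$, so a maximizer
exists. As $K_s>0$, every maximizer has constant sign. Let $\ee\ge0$ be any
maximizer. The Lagrange condition reads $\kappa\ee=A^*v^{m-1}$, and therefore
\[
 \kappa v(s)=\int_0^1|s-t|^{-D}v(t)^{m-1}\,dt .
\]
Since $v\in L^{2/D}$ and $(m-1)D/2+D<1$, H\"older's inequality shows that the
right-hand side is continuous. It is clearly positive.

Let $m'=m/(m-1)$ and $\vartheta=m'-1=1/(m-1)$; note that $\vartheta>D$. Put
\[
 I(f)=\|A^*f\|^2=\iint|s-t|^{-D}f(s)f(t)\,ds\,dt,\qquad J(f)=I(f)/\|f\|_{m'}^2 .
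\]
By duality, $\sup J=\kappa^{2/m}$. From now on $f=v^{m-1}$. Then $I(f)=\kappa^2$ and
$\int f^{m'}=\kappa$, so $f$ maximizes $J$.

\emph{Step 2: An identity for $v^m$.}
Define
\[
 \omega(x)=\frac2{I(f)}\int_0^x\!\int_x^1(t-s)^{-D-1}f(s)f(t)\,dt\,ds .
\]
This function is continuous and vanishes at $0$ and $1$, because $(a+b)^{-D-1}$ is
integrable on $[0,1]^2$. If $\phi_{[s,t]}$ denotes the mean value of a bounded
function $\phi$ between $s$ and $t$, Fubini's theorem gives
\begin{equation}\label{eq:omega}
 \iint|s-t|^{-D}f(s)f(t)\,\phi_{[s,t]}\,ds\,dt=I(f)\int\phi\,\omega .
\end{equation}
In particular, $\omega$ is a probability density. For an increasing
$C^1$-diffeomorphism $T$ of $[0,1]$, define $f_T$ by $f_T(T(x))T'(x)=f(x)$. Then
\begin{equation}\label{eq:transport}
 I(f_T)=\iint|s-t|^{-D}f(s)f(t)\,(T'_{[s,t]})^{-D}\,ds\,dt,\qquad
 \int f_T^{m'}=\int v^m\,(T')^{-\vartheta}.
\end{equation}
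Take $T'=1+\eps\phi$, where $\phi$ is continuous and $\int\phi=0$. The derivative of
$\log J(f_T)$ at $\eps=0$ vanishes, that is,
$D\int\phi\,\omega=\frac2m\int\phi\,v^m/\kappa$. Hence $v^m/\kappa-(1-H)\omega$ is
constant. Integrating over $[0,1]$ identifies the constant:
\begin{equation}\label{eq:identity}
 v^m/\kappa=(1-H)\,\omega+H .
\end{equation}
This proves (b).

\emph{Step 3: Uniqueness.}
For any $T$ as above, put $a=\int(T')^{-D}\omega$ and
$\Delta=\int(T')^{-\vartheta}-1$. By Jensen's inequality $\Delta\ge0$, with equality
only if $T$ is the identity. Jensen's inequality for the mean values in
\eqref{eq:transport}, together with \eqref{eq:omega}, gives $I(f_T)\le aI(f)$. Next,
by \eqref{eq:identity}, by $\vartheta>D$, and by the inequality between arithmetic and
geometric means,
\[
 \frac1\kappa\int f_T^{m'}\ge(1-H)\,a^{\vartheta/D}+H(1+\Delta)
 \ge a^{m'/2}(1+\Delta)^H ;
\]
here we used $(1-H)\vartheta/D=m'/2$. Consequently,
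\begin{equation}\label{eq:deficit}
 J(f_T)\le J(f)\,(1+\Delta)^{-2H/m'} .
\end{equation}
Every positive continuous function on $[0,1]$ is a multiple of some $f_T$. Thus the
positive continuous maximizers of $J$ are the multiples of $f$. Together with Step~1,
this proves (a).

\emph{Step 4: Non-degeneracy.}
We may assume that $\mu_1>0$. Let $v^{m/2}\phi$ be an eigenfunction of \eqref{eq:op}
for $\mu_1$, with $\int\phi\,v^m=0$ and $\int\phi^2v^m=\kappa$. The function $\phi$
is not constant, and it is continuous because $2D<1$. Expanding numerator and
denominator, we get
\begin{equation}\label{eq:second}
 J\big(f(1+\eps\phi)\big)=J(f)\big(1+(\mu_1-\vartheta)\eps^2+o(\eps^2)\big).
\end{equation}
Choose $T=T_\eps$ so that $f_T$ is a multiple of $f(1+\eps\phi)$. Since $\phi$ is not
constant, the primitives of $f_T$ and $f$ differ somewhere by at least $c|\eps|$ for
small $\eps$. Since $\int_0^{T(x)}f_T=\int_0^xf$ and $f_T$ is uniformly bounded, it
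follows that
\[
 \|T'-1\|_2\ge\max_x|T(x)-x|\ge c'|\eps| .
\]
Moreover, $T'$ is bounded uniformly in $\eps$, and so
\[
 \Delta=\int\big((T')^{-\vartheta}-1+\vartheta(T'-1)\big)\ge c''\eps^2 .
\]
Comparing \eqref{eq:deficit} with \eqref{eq:second} yields $\mu_1<\vartheta$, which
is (c).

\emph{Step 5: Stability.}
The operator $B=\kappa^{-1}A^*v^{m-2}A$ on $\HH$ has the same nonzero eigenvalues as
\eqref{eq:op}. It fixes $\ee$, and its nonzero eigenvalues on $\ee^\perp$ are the
positive $\mu_j$. For $z\perp\ee$ and $\|z\|\to0$, we have
$\Pi(\ee+z)=1+\binom m2\langle Bz,z\rangle+O(\|z\|^3)$, so that
\[
 |\Pi(\ee+z)|^{2/m}\le1+\big((m-1)\mu_1+O(\|z\|)\big)\|z\|^2 .
\]
By homogeneity it suffices to prove (d) for $x^2+\|z\|^2=1$. By (c), the last bound
settles the case $|x|>1-\eta$, for some $\eta>0$. The function $\Pi$ is weakly
continuous, and the set $\{x\ee+z:x^2+\|z\|^2\le1,\ |x|\le1-\eta\}$ is weakly compact.
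By (a), there is an $\eta'>0$ with $|\Pi|^{2/m}\le1-\eta'$ on this set. On the unit
sphere, $1-\eta'\le x^2+(1-\eta')\|z\|^2$. This proves (d).
\end{proof}

\section{Examples}

\subsection{The CUSUM statistic}
Let $h(x,y)=G(y)-G(x)$, where $G$ is centered and has Hermite rank $m<1/D$. Then
$U_{n,k}=kS_n(G)-nS_k(G)$, and the Corollary applies. For instance, $G(x)=x^2-1$ gives
the usual test for a change in the variance, with $m=2$. In this case $\kappa_2$ is
the largest eigenvalue of the kernel $|s-t|^{-D}$ on $[0,1]$, and the $\mu_j$ are the
other eigenvalues divided by $\kappa_2$. For $D<1/2$ we obtain
\[
 \frac{M_n}{2\beta_2}-\log\log n-\frac D{4-2D}\log\log\log n-\log(2\Gamma_2)\tod\GG .
\]

\subsection{The Wilcoxon statistic}
Let $h(x,y)=1_{\{G(x)\le G(y)\}}-\frac12$. If $G$ is strictly increasing, then
$a_{01}=-a_{10}=1/(2\sqrt\pi)$, and \eqref{eq:cor} holds with $m=1$ for all $D$. If
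$G(x)$ is a strictly increasing function of $|x|$, then $a_{pq}=0$ whenever $p$ or $q$
is odd, and integration by parts gives $a_{02}=-a_{20}=1/\pi$. Hence \eqref{eq:cor}
holds with $m=2$ for $D<1/2$. No moment condition on the data is needed in either
case.

\subsection{Two kernels with the same limit process}
Let $D<1/5$, and consider the antisymmetric kernels
\[
 h(x,y)=xH_2(y)-H_2(x)y,\qquad \tilde h(x,y)=h(x,y)+H_5(y)-H_5(x).
\]
Both have Hermite rank $3$ and the same terms of that order. By the reduction
principle of Dehling, Rooch and Wendler (2014), their U-statistic processes have the
same limit in $D[0,1]$. Their standardized maxima behave quite differently. Both
corners of $h$ equal $(2,1)$, so
\[
 \frac{M_n}{2\log\log n}\tod\beta_2|Z_1(1)|,
\]
a half-normal law. Both corners of $\tilde h$ equal $(5,0)$, with $x_1=x_2=1/3$, so
for this kernel
\[
 \tfrac12(M_n/\beta_5)^{2/5}-b_5(\log n)-\log\tfrac23\tod\GG .
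\]
The terms that determine the functional limit now affect only the constant $\frac23$.

\section{Proofs}

The letters $c,C,\eps$ denote positive constants which may change from line to line.

\subsection{Proof of Theorem \ref{thm:Z}}
We use three standard facts.

(F1) If $\Xi$ is a polynomial of degree at most $j$ in $W$, with values in a
separable Banach space, then $E\exp\big(c\,(\|\Xi\|/E\|\Xi\|)^{2/j}\big)\le2$, where
$c>0$ depends only on $j$. This follows from hypercontractivity; see de la Pe\~na and
Gin\'e (1999, Section~3.2).

(F2) Let $\mathbf k:[0,L]\to\HH^{\otimes j}$ be $H$-H\"older with constant $C$, and
let $\sup\|\mathbf k\|\le\eta\le C$. Then
$\|\max_s|I_j(\mathbf k(s))|\|_2\le C'\eta^{c}$, with $C',c>0$ depending only on
$C,L,H,j$. Indeed, by interpolation, the H\"older constant of $\mathbf k$ for an
exponent in $(\frac12,H)$ is $O(\eta^c)$, and Kolmogorov's criterion applies.

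(F3) Let $g$ be a continuous stationary standard Gaussian process whose correlation
function decays exponentially and equals $1-\frac\nu2|t|^\alpha+o(|t|^\alpha)$ at the
origin. Put $\delta=(\nu u^2/2)^{-1/\alpha}$. For fixed $L$ and $\tau$, as
$u\to\infty$,
\begin{equation}\label{eq:pickands}
 P\Big(\max_{[0,L\delta]}|g|>u-\tau/u\Big)\sim2\bar\Phi(u)\,e^\tau\,\PP_\alpha(L).
\end{equation}
If $T,u\to\infty$ and $2T\PP_\alpha\bar\Phi(u)/\delta\to a\in(0,\infty)$, then
$P(\max_{[0,T]}|g|\le u)\to e^{-a}$. See Pickands (1969), Leadbetter, Lindgren and
Rootz\'en (1983, Chapter~12), and, for absolute values, Bickel and Rosenblatt (1973,
Appendix).

Let $\UU_tz(x)=e^{-t/2}z(e^{-t}x)$. This is a unitary group on $\HH$; we let it act
on tensors factor by factor. We have $\UU_tK_s=e^{tD/2}K_{se^t}$. With
$F=\kappa^{-1}\int_0^1K_s^{\otimes m}ds$, the processes
\[
 Y(t)=\frac{Z_m(e^t)}{\beta_me^{Ht}}=I_m(\UU_tF),\qquad X(t)=|Y(t)|^{1/m}
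\]
are stationary. Moreover $\|\UU_tF-F\|\le C|t|^H$, and
$\langle F,z^{\otimes m}\rangle=\Pi(z)$. For $m=1$, the theorem is (F3) applied to
$Y$, with $\nu=1$. We now assume $m\ge2$, and compare $X$ with the absolute value of
\[
 g(t)=W(\ee_t),\qquad \ee_t=\UU_t\ee .
\]
Let $r(t)=\langle\ee,\ee_t\rangle=1-\frac12\|\ee_t-\ee\|^2$.

\begin{lem}\label{lem:g}
As $t\downarrow0$, we have $\|\ee_t-\ee\|^2\sim\nu_mt^\alpha$, and
$t^{-\alpha/2}(\ee_t-\ee)\to0$ weakly in $\HH$. Furthermore,
$0\le r(t)\le Ce^{-D|t|/2}$.
\end{lem}

\begin{proof}
For $t>0$ put $v_t(s)=e^{-tD/2}v(se^{-t})$, $0\le s\le e^t$. Then $A\ee_t=v_t$ on
$[0,1]$. Hence $r(t)=\kappa^{-1}\int_0^1v^{m-1}v_t$, which gives the last claim.
Applying $\UU_t$ to $\kappa\ee=A^*v^{m-1}$, we find
\[
 \ee_t=\kappa^{-1}e^{-Ht}A^*v_t^{m-1}+\bb_t,\qquad
 \bb_t=\kappa^{-1}e^{-Ht}\int_1^{e^t}v_t(s)^{m-1}K_s\,ds .
\]
By continuity of $v$ and Proposition~\ref{prop:var}(b),
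\[
 \|\bb_t\|^2\sim\kappa^{-2}v(1)^{2m-2}c_1t^{2-D}=\nu_mt^\alpha .
\]
Since $2D<1$, Minkowski's inequality gives $\|A\bb_t\|_2=O(t)$. Thus
$\|B\bb_t\|=O(t)$, and $\langle\bb_t,\ee\rangle=\langle B\bb_t,\ee\rangle=O(t)$.

Let $\Delta=\|\ee_t-\ee\|$ and $z_t=\ee_t-\ee-\bb_t$. As $v_t\to v$ uniformly on
$[0,1]$, we have
\[
 v_t^{m-1}-v^{m-1}=\big((m-1)v^{m-2}+o(1)\big)A(\ee_t-\ee),
\]
and therefore $z_t=(m-1)B(z_t+\bb_t)+o(\Delta)+O(t)$. Also,
$\langle\ee_t-\ee,\ee\rangle=-\Delta^2/2$. Hence both $\|z_t-(m-1)Bz_t\|$ and
$|\langle z_t,\ee\rangle|$ are $o(\Delta)+O(t)$. By Proposition~\ref{prop:var}(c), the
operator $1-(m-1)B$ is invertible on $\ee^\perp$, so $\|z_t\|=o(\Delta)+O(t)$. Since
$t=o(t^{\alpha/2})$, we conclude that $\ee_t-\ee=\bb_t+o(t^{\alpha/2})$. Finally,
$\langle\bb_t,z\rangle=O(t)$ for every bounded $z$ with compact support, which gives
the weak convergence.
\end{proof}

So (F3) applies to $g$, with $\nu=\nu_m$. We next expand $Y(t)$ in powers of $g(t)$.
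Let $F_j$ be the symmetric tensor of order $j$ over $\ee^\perp$ determined by
$\langle F_j,z^{\otimes j}\rangle=\langle F,\ee^{\otimes(m-j)}\otimes z^{\otimes j}\rangle$
for $z\perp\ee$. Then $F_0=1$, $F_1=0$, and $F_2$ is the kernel of $B$ restricted to
$\ee^\perp$. Put $Q_j(t)=I_j(\UU_tF_j)$. The product formula gives
\begin{equation}\label{eq:expand}
 Y(t)=\sum_{j=0}^m\binom mjH_{m-j}(g(t))\,Q_j(t)=g(t)^m+\sum_{j=2}^mR_j(t)\,g(t)^{m-j},
\end{equation}
where $R_j$ equals $\binom mjQ_j$ plus a linear combination of the $Q_i$ with $i<j$.
The vector $R(t)=(R_2(t),\dots,R_m(t))$ is independent of $g(t)$. We have
$R_2=\binom m2(Q_2-1)$. Hence, with independent standard normal variables $\zeta_j$,
\begin{equation}\label{eq:V}
 V:=\frac{R_2(0)}m=\frac{m-1}2\Big(\sum_{j\ge1}\mu_j(\zeta_j^2-1)-1\Big),\qquad
 Ee^V=\Theta_m .
\end{equation}

For $\mathbf y=(y_2,\dots,y_m)\in\R^{m-1}$, define
\[
 \Psi(\mathbf y)=\sup_{x\in\R}\Big(\Big|x^m+\sum_{j=2}^my_jx^{m-j}\Big|^{2/m}-x^2\Big),
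 \qquad|\mathbf y|_*=\sum_{j=2}^m|y_j|^{2/j}.
\]
By \eqref{eq:expand},
\begin{equation}\label{eq:pathwise}
 X(t)^2\le g(t)^2+\Psi(R(t)).
\end{equation}
Since there is no term in $x^{m-1}$, the expression under the supremum extends
continuously to $[-\infty,\infty]\times\R^{m-1}$, with value $2y_2/m$ at
$x=\pm\infty$. So $\Psi$ is finite, continuous and nonnegative. Both $\Psi$ and
$|\cdot|_*$ are multiplied by $a^2$ under the scaling $y_j\mapsto a^jy_j$, and
$|\cdot|_*$ is subadditive. Therefore, for each $\eta>0$,
\begin{equation}\label{eq:Psi}
 \Psi(\mathbf y+\mathbf y')\le\Psi(\mathbf y)+\eta|\mathbf y|_*+C_\eta|\mathbf y'|_* .
\end{equation}
To see this, use scaling and uniform continuity on compact sets when
$|\mathbf y'|_*/|\mathbf y|_*$ is small, and use $\Psi\le C|\cdot|_*$ otherwise.

\begin{lem}\label{lem:exp}
There is an $a>\frac12$ with $E\exp\big(a\Psi(R(0))\big)<\infty$.
\end{lem}

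\begin{proof}
Let $z_1,\dots,z_N$ be the first $N$ vectors of an orthonormal basis of $\ee^\perp$,
and put $\zeta=\sum_iW(z_i)z_i$. Let $F_j^N$ be the projection of $F_j$ onto the
tensors over their span. Then $I_j(F_j^N)-\langle F_j,\zeta^{\otimes j}\rangle$ has
degree less than $j$. Hence $R(0)=\mathbf y+\mathbf y'+\mathbf y''$, where
\[
 y_j=\binom mj\langle F_j,\zeta^{\otimes j}\rangle,\qquad
 y_j'=\binom mjI_j(F_j-F_j^N),
\]
and $y''_j$ is a polynomial in $W$ of degree less than $j$. We have
$x^m+\sum y_jx^{m-j}=\Pi(x\ee+\zeta)$, so Proposition~\ref{prop:var}(d) gives
$\Psi(\mathbf y)\le\theta\|\zeta\|^2$. Also $|\mathbf y|_*\le C\|\zeta\|^2$, with $C$
independent of $N$. Fix $\eta$ with $\theta'=\theta+C\eta<1$. By \eqref{eq:Psi},
\[
 \Psi(R(0))\le\theta'\|\zeta\|^2+C_\eta\big(|\mathbf y'|_*+|\mathbf y''|_*\big).
\]
The chi-square variable $\|\zeta\|^2$ has exponential moments of all orders below
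$\frac12$. By (F1), $|\mathbf y''|_*$ has all exponential moments, and $|\mathbf y'|_*$
has an exponential moment of any prescribed order once $N$ is large. H\"older's
inequality now gives the claim for every $a<1/(2\theta')$.
\end{proof}

The next lemma is the counterpart of \eqref{eq:pickands} for $X$.

\begin{lem}\label{lem:local}
Let $L\ge0$ and $\tau\in\R\cup\{\infty\}$. As $u\to\infty$,
\[
 P\Big(\max_{[0,L\delta]}X>u,\ \max_{[0,L\delta]}|g|>u-\tau/u\Big)
 \sim2\bar\Phi(u)\,\PP_\alpha(L)\,Ee^{\min(V,\tau)} .
\]
\end{lem}

\begin{proof}
We condition on $g(0)=x$. This amounts to replacing $W$ by
$W^x=W+(x-g(0))\langle\ee,\cdot\rangle$, and we mark the resulting processes by a
superscript $x$. As $X$ and $|g|$ are invariant under $W\mapsto-W$, it suffices to
consider $x\ge0$. Write $x=u+y/u$, and let $\pi_u(y)$ be the conditional probability
of the event in the lemma. Its unconditional probability, divided by $2\bar\Phi(u)$,
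is
\begin{equation}\label{eq:int}
 (1+o(1))\int_{-u^2}^\infty e^{(u^2-x^2)/2}\,\pi_u(y)\,dy .
\end{equation}

\emph{The coefficients $R$.}
Let $t=s\delta$ with $0\le s\le L$, and put $z_u(s)=u(\ee-\ee_t)$. By
Lemma~\ref{lem:g} and unitarity,
\begin{equation}\label{eq:zu}
 \|z_u(s)-z_u(s')\|^2\to2|s-s'|^\alpha,\qquad
 \|z_u(s)-z_u(s')\|^2\le C|s-s'|^\alpha,
\end{equation}
and $z_u(s)\to0$ weakly. The contraction of $\UU_tF_j$ with $\ee_t$ vanishes. Thus the
formula for a shifted multiple integral can be written as
\[
 Q_j^x(t)=\sum_{i=0}^j\binom ji\Big(\frac{x-g(0)}u\Big)^i
 I_{j-i}\big(\langle\UU_tF_j,z_u(s)^{\otimes i}\rangle\big),
\]
where the bracket contracts $i$ variables. The tensor $\UU_tF_j$ arises from $\UU_tF$
by contracting with $\ee_t$ and projecting onto $\ee_t^\perp$. As $\alpha/2\ge H$, it
is $H$-H\"older in $t$. So all kernels in the last sum are $H$-H\"older in $s$,
uniformly in large $u$. For $i=0$ they converge to $F_j$. For $i\ge1$ they converge to
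$0$ in norm, since contraction with $F_j$ is a compact operator and $z_u(s)\to0$
weakly. By equicontinuity, the convergence is uniform in $s$. Now (F2) and the
Cauchy--Schwarz inequality give $E\max_s|R_j^x(s\delta)-R_j(0)|\to0$, uniformly in
$0\le x\le2u$. By (F1), for every $a>0$,
\begin{equation}\label{eq:Rx}
 \sup_{0\le x\le2u}E\exp\Big(a\max_{s\le L}|R^x(s\delta)-R(0)|_*\Big)\to1 .
\end{equation}

\emph{The limit of the integrand.}
We have $g^x(t)=xr(t)+\tilde g(t)$, where $\tilde g(t)=W(\ee_t-r(t)\ee)$, and
$u^2(1-r(s\delta))\to s^\alpha$ uniformly in $s$. By \eqref{eq:zu}, the process
$u\tilde g(s\delta)$ converges in law in $C[0,L]$ to $\sqrt2Z_1(s)$. Its covariance
with any fixed $W(z)$ tends to $0$. Since $V$ can be approximated in probability by
functions of finitely many $W(z)$, the limit is independent of $V$. Let $\chi$ be a
copy of $\sqrt2Z_1(s)-s^\alpha$ which is independent of $V$. For fixed $y$,
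\eqref{eq:expand} and \eqref{eq:Rx} show that $u(X^x-g^x)(s\delta)\to V$ in
probability, uniformly in $s$. Thus
\[
 \big(u(g^x(s\delta)-u),\ u(X^x(s\delta)-u)\big)_{s\le L}
 \tod\big(y+\chi(s),\ y+\chi(s)+V\big)_{s\le L}.
\]
For almost every $y$, the integrand in \eqref{eq:int} therefore converges to
\[
 e^{-y}\,P\Big(y+\max_{[0,L]}\chi+\min(V,\tau)>0\Big).
\]
The integral of this function over $\R$ is $\PP_\alpha(L)Ee^{\min(V,\tau)}$.

\emph{Domination.}
For $y\ge0$ the integrand is at most $e^{-y}$. Let $y<0$, so that $0\le x<u$, and put
$\Delta_u=\max_{[0,L\delta]}|\tilde g|$. By \eqref{eq:pathwise} and \eqref{eq:Psi},
\[
 \max_{[0,L\delta]}(X^x)^2-x^2\le\Psi(R(0))+\eta|R(0)|_*+2u\Delta_u+\Delta_u^2
 +C_\eta\max_{s\le L}|R^x(s\delta)-R(0)|_* .
\]
By (F1), $|R(0)|_*$ has some exponential moment. By (F1) and (F2), the variables
$u\Delta_u$ are uniformly sub-Gaussian. Choose $\eta$ small, and combine these facts
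with Lemma~\ref{lem:exp} and \eqref{eq:Rx} by H\"older's inequality. We find that the
right-hand side has an exponential moment of some order $\frac12+\eps$, bounded
uniformly in $x$ and in large $u$. Hence $\pi_u(y)\le Ce^{-(1/2+\eps)(u^2-x^2)}$. As
$u^2-x^2\ge|y|$, the integrand is at most $Ce^{-\eps|y|}$, and dominated convergence
applies.
\end{proof}

Taking $L=0$ and $\tau=\infty$, and using \eqref{eq:V}, we obtain \eqref{eq:tail}. To
prove \eqref{eq:gumbel}, we first approximate by processes with a finite range of
dependence.

\begin{lem}\label{lem:range}
Let $\Xi$ be either $X$ or $|g|$. For each $\ell\ge2$ there is a stationary process
$\Xi^\ell$ such that $\Xi^\ell(t)$ depends only on the white noise on
$\{x:|\log|x|-t|\le\ell\}$, and
\[
 P\Big(\max_{[t,t+1]}|\Xi-\Xi^\ell|>e^{-c\ell}\Big)\le Ce^{-c\ell}\qquad(t\in\R).
\]
\end{lem}

\begin{proof}
Let $F^\ell$ be the product of $F$ with the cutoff
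$\prod_{i\le m}\min\big(1,(\ell-|\log|x_i||)_+\big)$. The integral of $F^2$ over all
variables but one is
\[
 \kappa^{-2}\int_0^1\!\int_0^1|s-t|^{-(m-1)D}K_s(x)K_t(x)\,ds\,dt .
\]
As a function of $(s-x,t-x)$, the integrand is homogeneous of degree $-1-mD>-2$ and
integrable on the unit circle. So this expression is bounded in $x$, and it is
$O(|x|^{-1-D})$ at infinity. It follows that $\|F-F^\ell\|\le Ce^{-c\ell}$. The cutoff
is Lipschitz in the variables $\log|x_i|$, so $\UU_tF^\ell$ is $H$-H\"older in $t$,
uniformly in $\ell$. Put $X^\ell(t)=|I_m(\UU_tF^\ell)|^{1/m}$. The claim follows from
(F2), Markov's inequality and the bound $||a|^{1/m}-|b|^{1/m}|\le|a-b|^{1/m}$. Since
$0\le\ee\le C\int_0^1K_s\,ds$, the same argument with $m=1$ applies to $|g|$.
\end{proof}

Define $u=u_T(y)>0$ by $u^2/2=b_m(T)-\log\Theta_m+y$. Then
$2T\PP_\alpha\bar\Phi(u)/\delta\to e^{-y}$. For $\Xi\in\{X,|g|\}$ put
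\[
 \lambda_T^\Xi(y)=\sqrt T\,P\Big(\max_{[0,\sqrt T]}\Xi>u_T(y)\Big).
\]
By \eqref{eq:pickands} and Lemma~\ref{lem:local}, $\Xi$ exceeds $u$ on a given unit
interval with probability $O(1/T)$. In particular $\lambda_T^\Xi(y)$ is bounded in
$T$. Let $\ell=T^{1/4}$, and place in $[0,T]$ as many blocks of length $\sqrt T$ as
possible, separated by gaps of length $2\ell$. There are $(1+o(1))\sqrt T$ blocks. The
rest of $[0,T]$ has length $O(T^{3/4})$, so it contains an exceedance with probability
$o(1)$. The block maxima of $\Xi^\ell$ are independent. By Lemma~\ref{lem:range}, for
every $\eta>0$,
\begin{equation}\label{eq:blocks}
 e^{-\lambda_T^\Xi(y-\eta)}-o(1)\le P\Big(\max_{[0,T]}\Xi\le u_T(y)\Big)
 \le e^{-\lambda_T^\Xi(y+\eta)}+o(1).
\end{equation}
For $\Xi=|g|$, the middle term tends to $\exp(-e^{-y})$ by (F3). Hence
$\lambda_T^{|g|}(y)\to e^{-y}$, and by monotonicity this holds locally uniformly
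in~$y$.

Now fix $L>0$ and $\tau\in\R$, and divide $[0,\sqrt T]$ into intervals of length
$L\delta$. An incomplete last interval contains an exceedance with probability
$O(1/T)$ and may be ignored. Let $N$ be the number of intervals on which $|g|$ exceeds
$u-\tau/u=u_T(y-\tau+o(1))$. Let $N'\le N$ be the number of these on which, in
addition, $X$ exceeds $u$. With $\varrho_L=\PP_\alpha(L)/(L\PP_\alpha)$, we have
\[
 \sqrt T\,EN\to\varrho_Le^{\tau-y},\qquad
 \sqrt T\,P(N\ge1)\to e^{\tau-y},\qquad
 \sqrt T\,EN'\to\varrho_Le^{-y}Ee^{\min(V,\tau)} .
\]
Furthermore,
\[
 P(N'\ge1)=EN'-E(N'-1)_+\ge EN'-E(N-1)_+=EN'-EN+P(N\ge1).
\]
This gives the first of the following two bounds. The second is a union bound based on
Lemma~\ref{lem:local} with $\tau=\infty$:
\begin{gather*}
 \liminf_{T\to\infty}\lambda_T^X(y)\ge
 e^{-y}\big(\varrho_LEe^{\min(V,\tau)}-e^\tau(\varrho_L-1)\big),\\
 \limsup_{T\to\infty}\lambda_T^X(y)\le e^{-y}\varrho_L\Theta_m .
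\end{gather*}
Letting first $L\to\infty$ and then $\tau\to\infty$, we get
$\lambda_T^X(y)\to\Theta_me^{-y}$. By \eqref{eq:blocks}, the probability that
$\max_{[0,T]}X\le u_T(y)$ tends to $\exp(-\Theta_me^{-y})$, which is \eqref{eq:gumbel}.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:S}}
Put $w_N(q)^2=N\sum_{|j|<N}|\gamma(j)|^q$. By \eqref{eq:cov}, $w_N(q)$ has the order
$N^{1-qD/2}$, $\sqrt{N\log N}$ or $\sqrt N$, according as $qD<1$, $qD=1$ or $qD>1$.
The spectral density is bounded below. Hence, on an extended probability space,
\begin{equation}\label{eq:split}
 \xi_i=\rho\,\xi_i'+\sqrt{1-\rho^2}\,\eta_i
\end{equation}
for some $\rho\in(0,1)$. Here $(\xi_i')$ is stationary standard Gaussian, with
covariances $\gamma(j)/\rho^2$ for $j\ne0$, and the $\eta_i$ are independent standard
normal variables, independent of $(\xi_i')$. Write $\bar H_p=H_p/\sqrt{p!}$. Mehler's
formula says that $E[\bar H_p(\xi_i)\mid\xi']=\rho^p\bar H_p(\xi_i')$.

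\begin{lem}\label{lem:max}
If $\phi\in L^2(\R,\NN)$ has Hermite rank at least $q$, then
\[
 \Big\|\max_{k\le N}|S_k(\phi)|\Big\|_2\le C_q\|\phi\|_2\,w_N(q).
\]
If the rank equals $q$, then $\|S_N(\phi)\|_2\asymp w_N(q)$.
\end{lem}

\begin{proof}
Choose $r>2$ with $\rho\sqrt{r-1}<1$. For $p\ge q$ and $k\le N$, hypercontractivity
gives
\[
 \Big\|\sum_{i\le k}\bar H_p(\xi_i')\Big\|_r\le(r-1)^{p/2}\rho^{-q}\sqrt{k/N}\;w_N(q).
\]
By M\'oricz (1976, Theorem~1), if all sums of $k$ consecutive terms have $L^r$-norm at
most $a\sqrt k$, where $r>2$, then the maximum of the first $N$ partial sums has
$L^r$-norm at most $C_ra\sqrt N$. Hence
\begin{equation}\label{eq:smooth}
 \sum_{p\ge q}\rho^p\Big\|\max_{k\le N}\Big|\sum_{i\le k}\bar H_p(\xi_i')\Big|\Big\|_2
 \le C_q\,w_N(q).
\end{equation}
This bounds the contribution of $E[\phi(\xi_i)\mid\xi']$. The remaining summands are
independent and centered given $\xi'$, and by Doob's inequality they contribute at
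most $2\sqrt N\|\phi\|_2$.

For the lower bound, note that $\|S_N(\phi)\|_2\ge c\,d_N(q)$. The case $q=0$ is
trivial. For $q\ge1$, conditioning on $\xi'$ gives $d_N(q)^2\ge q!(1-\rho^{2q})N$,
which suffices if $qD>1$. If $qD\le1$, use in addition
$d_N(q)^2=q!\sum_{i,j\le N}\gamma(i-j)^q$ and \eqref{eq:cov}.
\end{proof}

We may assume that $\xi_j=W(z_j)$, where $z_j\in\HH$ has the unitary Fourier transform
\[
 e^{-\mathrm ij\lambda}\big(|\lambda|^{D-1}f_*(\lambda)\big)^{1/2}\,1_{[-\pi,\pi]}(\lambda).
\]
This couples the data with the Hermite processes of all orders.

\begin{lem}\label{lem:couple}
Let $G$ be as in Theorem~\ref{thm:S}. For some $\eps>0$,
\[
 E\sup_{t\ge1}\,t^\eps\,\big|\bar S_{[t]}(G)-\operatorname{sgn}(a_m)\,t^{-H}Z_m(t)\big|<\infty ,
\]
and $d_k(m)=c\,k^H(1+O(k^{-\eps}))$. The same bound holds, uniformly in $n$, for the
reversed data $\xi_n,\xi_{n-1},\dots$ and the process $Z_m(n)-Z_m(n-t)$.
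\end{lem}

\begin{proof}
Write $\Sigma=\lambda_1+\dots+\lambda_m$. For a suitable $c>0$, the Fourier transforms
of the kernels of $S_k(H_m)$ and of $cZ_m(k)$ are
\[
 \sum_{j=1}^ke^{-\mathrm ij\Sigma}\prod_{l=1}^m\big(|\lambda_l|^{D-1}f_*(\lambda_l)\big)^{1/2}
 \quad\text{and}\quad
 \int_0^ke^{-\mathrm is\Sigma}ds\prod_{l=1}^m\big(|\lambda_l|^{D-1}f_*(0)\big)^{1/2},
\]
the first being restricted to $[-\pi,\pi]^m$. Where $\max_l|\lambda_l|\le k^{-1/2}$,
they agree up to a factor $1+O(k^{-\eps_0/2})$. On the complement we bound each of the
two squared norms after inserting the factor $\sum_l(\sqrt k|\lambda_l|)^a\ge1$, where
$0<a<1-mD$. The convolution of $|\lambda|^{D+a-1}$ with $m-1$ copies of
$|\lambda|^{D-1}$ is a multiple of $|\lambda|^{mD+a-1}$. The time factors are bounded
by $\min(k,\pi/\operatorname{dist}(\Sigma,2\pi\mathbb Z))$ and $\min(k,2/|\Sigma|)$,
respectively. So both squared norms are $O(k^{a/2}k^{2-mD-a})$. Altogether,
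\[
 \|S_k(H_m)-cZ_m(k)\|_2=O(k^{H-\eps}),
\]
which gives the formula for $d_k(m)$. By hypercontractivity the same bound holds in
every $L^r$. The variables $\max_{k\le t\le k+1}|Z_m(t)-Z_m(k)|$ are identically
distributed and have all moments. Summing high moments over $k$, we obtain, for a
smaller $\eps$,
\[
 E\sup_{t\ge1}t^{\eps-H}\,|S_{[t]}(H_m)-cZ_m(t)|<\infty .
\]
For $\tilde G=G-a_mH_m/m!$, Lemma~\ref{lem:max} applied with $N=1,2,4,\dots$ gives
$E\sup_kk^{\eps-H}|S_k(\tilde G)|<\infty$. It also gives
$\|S_k(G)\|_2=c|a_m|k^H(1+O(k^{-\eps}))/m!$. By self-similarity,
$E\sup_{t\ge1}t^{-H-\eps'}|Z_m(t)|<\infty$ for every $\eps'>0$, and the claim follows.
The data and the increments of $Z_m$ are jointly stationary, so all these estimates
hold for the reversed sums as well.
\end{proof}

Put $\Lambda=\log\log n$ and $t_n=[\exp(\Lambda^2)]$. Every negative power of $t_n$
tends to zero faster than every negative power of $\Lambda$. By Lemma~\ref{lem:couple},
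Theorem~\ref{thm:Z} and the stationarity of $X$,
\begin{equation}\label{eq:short}
 \max_{j_n\le k\le j_nt_n^2}|\bar S_k(G)|=O_P\big((\log\Lambda)^{m/2}\big)
\end{equation}
for any deterministic $j_n\ge1$. On the other hand,
\[
 \max_{t_n\le k\le n}|\bar S_k(G)|=\beta_m\max_{[\log t_n,\,\log n]}X^m+O_P(t_n^{-\eps}).
\]
The last interval has length $T\sim\log n$, and $b_m(T)-b_m(\log n)\to0$. By
\eqref{eq:gumbel}, this maximum has order $\Lambda^{m/2}$ and obeys the asserted limit
theorem. By \eqref{eq:short}, the indices $k<t_n$ do not contribute.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:U}}
We study the indices $k\le n/2$ first. The following lemma removes all but finitely
many product terms from the kernel.

\begin{lem}\label{lem:rem}
Let $p_1,q_1<1/D$, and let $h'\in L^2(\R^2,\NN)$ contain only terms $H_p(x)H_q(y)$
with $p\ge p_1$ and $q>q_1$. Then its U-statistics $U'_{n,k}$ satisfy
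\[
 E\max_{k\le n/2}\frac{|U'_{n,k}|}{w_k(p_1)\,w_n(q_1)}=O(n^{-\eps}).
\]
\end{lem}

\begin{proof}
Choose $r\in(1,2)$ with $1/r<1-\max(p_1,q_1)D/2$. For $i\ne j$, the density of
$(\xi_i,\xi_j)$ with respect to $\NN$ belongs to $L^2(\NN)$. For any given $s<\infty$
it is bounded in $L^s(\NN)$ once $|i-j|$ is large. By H\"older's inequality, the
variables $h'_{ij}=h'(\xi_i,\xi_j)$ are bounded in $L^1$, and there is an $M$ such that
they are bounded in $L^r$ for $j-i>M$.

Let $E_i$ denote integration over the variable $\eta_i$ in \eqref{eq:split}, and write
\[
 h'_{ij}=E_jh'_{ij}+E_ih'_{ij}-E_iE_jh'_{ij}+\Delta_{ij}.
\]
Fix $N\le n$. For each of the four terms, we bound the expected maximum over $k\le N$
of the absolute value of its sum over $i\le k<j\le n$.

We have $h'(x,y)=\sum_{q>q_1}\psi_q(x)\bar H_q(y)$, where $\psi_q$ has rank at least
$p_1$ and $\|\psi_q\|_2\le\|h'\|_2$. Thus
$E_jh'_{ij}=\sum_{q>q_1}\rho^q\psi_q(\xi_i)\bar H_q(\xi_j')$. By the Cauchy--Schwarz
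inequality, Lemma~\ref{lem:max} and \eqref{eq:smooth}, the first term contributes at
most $Cw_N(p_1)w_n(q_1+1)$. The second term obeys the same bound, by expanding in $x$
instead of $y$. So does the third, which is the conditional expectation of the first
given $\xi'$.

The $\Delta_{ij}$ with $j-i\le M$ contribute at most $CN$. The sum of the others is
\[
 \sum_{i\le k}\ \sum_{i+M<j\le n}\Delta_{ij}\ -\ \sum_{j\le k}\ \sum_{i<j-M}\Delta_{ij}.
\]
Given $\xi'$, the variable $\Delta_{ij}$ is a function of $(\eta_i,\eta_j)$ which is
centered in each argument. Hence each inner sum is a sum of martingale differences.
The inner sums are themselves martingale differences, for decreasing $i$ and for
increasing $j$, respectively. For martingale differences $D_i$ one has
$E|\sum D_i|^r\le2\sum E|D_i|^r$ (von Bahr and Esseen, 1965). Applying this twice,
together with Doob's inequality, we get the bound $C(Nn)^{1/r}$. In total,
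\[
 E\max_{k\le N}|U'_{n,k}|\le C\big(w_N(p_1)w_n(q_1+1)+(Nn)^{1/r}\big)
 \le Cn^{-\eps}w_N(p_1)w_n(q_1).
\]
Summing over the $O(\log n)$ dyadic values of $N$ completes the proof.
\end{proof}

We split the Hermite expansion of $h$ as
\[
 h(x,y)=\sum_{p=0}^{p_1}\psi_p(x)\phi_p(y)+h'(x,y).
\]
For $p<p_1$ we take $\psi_p=H_p$ and $\phi_p=\sum_qa_{pq}H_q/(p!q!)$, and omit the term
if $\phi_p=0$. For $p=p_1$ we take $\psi_{p_1}=\sum_{p}a_{pq_1}H_p/(p!q_1!)$ and
$\phi_{p_1}=H_{q_1}$. Then $h'$ is as in Lemma~\ref{lem:rem}, and $\psi_p$ has rank
$p$. The rank $q(p)$ of $\phi_p$ equals $q_1$ for $p=p_1$ and is larger for $p<p_1$.
By Lemma~\ref{lem:max}, uniformly in $k\le n/2$,
\begin{equation}\label{eq:sp}
 s_p:=\|S_k(\psi_p)\|_2\,\|S_{n-k}(\phi_p)\|_2\asymp k^{1-pD/2}\,w_n(q(p)).
\end{equation}
The contribution of $h'$ to $\sigma_{n,k}^2$ is at most
$\|h\|_2^2w_k(p_1)^2w_n(q_1+1)^2$. Hence
\begin{equation}\label{eq:sigma}
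 \sigma_{n,k}^2=\sum_{p\le p_1}s_p^2+O(n^{-\eps})\,s_{p_1}^2 .
\end{equation}
Put $\bar S_{k,n}(\phi)=(S_n(\phi)-S_k(\phi))/\|S_{n-k}(\phi)\|_2$. By
Lemma~\ref{lem:rem}, uniformly in $k\le n/2$,
\begin{equation}\label{eq:rep}
 \frac{U_{n,k}}{\sigma_{n,k}}
 =\sum_{p\le p_1}\frac{s_p}{\sigma_{n,k}}\,\bar S_k(\psi_p)\,\bar S_{k,n}(\phi_p)
 +O_P(n^{-\eps}).
\end{equation}
Here $s_p\le\sigma_{n,k}$, and $\max_k|\bar S_{k,n}(\phi_p)|=O_P(1)$ by
Lemma~\ref{lem:max}. Moreover, $\max_k|\bar S_k(\psi_p)|=O_P(\Lambda^{p/2})$; this is
Theorem~\ref{thm:S} for $p\ge1$ and the ergodic theorem for $p=0$. So the maximum over
$k\le n/2$ is $O_P(\Lambda^{p_1/2})$, and it is negligible if $p_1<p_*$.

Now let $p_1=p_*$, and let $X$ be the process of Section~5.1 for $m=p_*$. Define
\[
 k_n=\min\Big(n,\ \min_{p<p_1}\Big(\frac{w_n(q_1)}{w_n(q(p))}\Big)^{2/(D(p_1-p))}\Big).
\]
As $\log w_n(q)/\log n\to1-\frac D2\min(q,1/D)$, we have $\log k_n\sim x_1\log n$. By
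\eqref{eq:sp},
\begin{equation}\label{eq:ratio}
 \frac{s_p}{s_{p_1}}\le C\Big(\frac k{k_n}\Big)^{D/2}\quad(k\le k_n,\ p<p_1),\qquad
 \frac{s_{p_1}}{\sigma_{n,k}}\le C\Big(\frac{k_n}k\Big)^{D/2}\quad(k_n\le k\le n/2).
\end{equation}
We call $t_n\le k\le k_n/t_n$ the main range.

Outside the main range, \eqref{eq:rep} is uniformly $o_P(\Lambda^{p_*/2})$. For the
terms with $p<p_1$, this has just been shown. For the term $p=p_1$, it follows from
\eqref{eq:short} if $k<t_n$ or $k_n/t_n<k\le k_nt_n$, and from \eqref{eq:ratio} if
$k>k_nt_n$.

In the main range, \eqref{eq:sigma} and \eqref{eq:ratio} give
$s_{p_1}/\sigma_{n,k}=1+O(t_n^{-\eps})$, and $s_p/\sigma_{n,k}=O(t_n^{-\eps})$ for
$p<p_1$. Since $k\le n/t_n$, Lemma~\ref{lem:max} and the triangle inequality show that
$\bar S_{k,n}(H_{q_1})=\bar S_n(H_{q_1})+O_P(t_n^{-\eps})$, uniformly in $k$. With
Lemma~\ref{lem:couple} we conclude that
\begin{equation}\label{eq:main}
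 \max_{t_n\le k\le k_n/t_n}\frac{|U_{n,k}|}{\sigma_{n,k}}
 =\beta_{p_*}\,|\bar S_n(H_{q_1})|\max_{[\log t_n,\,\log(k_n/t_n)]}X^{p_*}
 +O_P(t_n^{-\eps}).
\end{equation}
The interval on the right has length $T_1\sim x_1\log n$.

Reversing time and transposing the kernel, we obtain the same conclusions for
$k\ge n/2$, with $(p_2,q_2,x_2)$ in place of $(p_1,q_1,x_1)$. The process $X$ is then
built from $Z_{p_*}(n)-Z_{p_*}(n-t)$. Since $K_s(x)$ depends only on $|s-x|$, this is
the Hermite process driven by the reflection of $W$ under $x\mapsto n-x$.

By Theorem~\ref{thm:Z}, the maximum of $X^{p_*}$ in \eqref{eq:main}, divided by
$(2\Lambda)^{p_*/2}$, tends to $1$ in probability. By Lemma~\ref{lem:couple} and joint
self-similarity,
$(\bar S_n(H_{q_1}),\bar S_n(H_{q_2}))\tod(Z_{q_1}(1),Z_{q_2}(1))$. This proves
\eqref{eq:U1}.

Suppose finally that $q_j=0$ for all $j\in\mathcal J$. Then $\bar S_n(H_{q_j})=1$, and
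$b_{p_*}(T_j)=b_{p_*}(\log n)+\log x_j+o(1)$. Let $M_n^{(j)}$ be the maximum over the
corresponding main range. By \eqref{eq:main} and \eqref{eq:gumbel},
\[
 P\Big(\tfrac12\big(M_n^{(j)}/\beta_{p_*}\big)^{2/p_*}-b_{p_*}(\log n)\le y\Big)
 \to\exp(-x_je^{-y}),\qquad j\in\mathcal J .
\]
If $\mathcal J=\{1,2\}$, we apply Lemma~\ref{lem:range} at both ends, with
$\ell=\Lambda^2/2$. Outside an event of probability $O(e^{-c\ell}\log n)=o(1)$, this
changes each of the two maxima of $X$ by at most $e^{-c\ell}$, which is negligible.
The truncated maxima depend only on the white noise within distance $ne^\ell/t_n=o(n)$
of $0$ and of $n$, respectively. They are therefore independent for large $n$, and
\eqref{eq:U2} follows.
\hfill$\Box$

\begin{proof}[Proof of the Corollary]
Both corners equal $(m,0)$, and $q(p)\ge m-p$ for $p<m$. Hence $k_n\asymp n$ and
$x_1=x_2=1$, which gives \eqref{eq:cor}. Consider the ratio of the power weight to
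$\sigma_{n,k}$. By \eqref{eq:sp}, \eqref{eq:sigma} and \eqref{eq:ratio}, it is bounded
away from $0$ and $\infty$. By the variance expansions in the proof of
Lemma~\ref{lem:couple}, it equals $1+O(t_n^{-\eps})$ in both main ranges. So the
preceding proof applies to the power weight as well.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albin, J.M.P. (1998). On extremal theory for self-similar processes.
\emph{Ann. Probab.} 26, 743--793.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a
sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Bianchi, G. and Egnell, H. (1991). A note on the Sobolev inequality.
\emph{J. Funct. Anal.} 100, 18--24.

Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of
density function estimates. \emph{Ann. Statist.} 1, 1071--1095.

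Calvez, V. and Carrillo, J.A. (2012). Refined asymptotics for the subcritical
Keller--Segel system and related functional inequalities.
\emph{Proc. Amer. Math. Soc.} 140, 3515--3530.

Calvez, V., Carrillo, J.A. and Hoffmann, F. (2021). Uniqueness of stationary states
for singular Keller--Segel type models. \emph{Nonlinear Anal.} 205, 112222.

Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point
Analysis.} Wiley.

Darling, D.A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized
sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

Dehling, H., Rooch, A. and Taqqu, M.S. (2013). Non-parametric change-point tests for
long-range dependent data. \emph{Scand. J. Stat.} 40, 153--173.

Dehling, H., Rooch, A. and Wendler, M. (2014). Two-sample U-statistic processes for
long-range dependent data. arXiv:1404.0551.

Dehling, H., Vuk, K. and Wendler, M. (2022). Change-point detection based on weighted
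two-sample U-statistics. \emph{Electron. J. Stat.} 16, 862--891.

de la Pe\~na, V.H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to
Independence.} Springer.

Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear
functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.

Hashorva, E., Korshunov, D. and Piterbarg, V.I. (2015). Asymptotic expansion of
Gaussian chaos via probabilistic approach. \emph{Extremes} 18, 315--347.

Horv\'ath, L. and Shao, Q.-M. (1996). Darling--Erd\H{o}s-type theorems for sums of
Gaussian variables with long-range dependence. \emph{Stochastic Process. Appl.} 63,
117--137.

Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related
Properties of Random Sequences and Processes.} Springer.

Mori, T. and Oodaira, H. (1986). The law of the iterated logarithm for self-similar
processes represented by multiple Wiener integrals. \emph{Probab. Theory Related
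Fields} 71, 367--391.

M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers.
\emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes.
\emph{Trans. Amer. Math. Soc.} 145, 51--73.

Piterbarg, V.I. (2016). High extrema of Gaussian chaos processes. \emph{Extremes} 19,
253--272.

Taqqu, M.S. (1977). Law of the iterated logarithm for sums of non-linear functions of
Gaussian variables that exhibit a long range dependence.
\emph{Z. Wahrsch. Verw. Gebiete} 40, 203--238.

Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank.
\emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.

Zolotarev, V.M. (1961). Concerning a certain probability problem.
\emph{Theory Probab. Appl.} 6, 201--204.

\endgroup
\end{document}
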